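\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MMS}{\mathsf{MMS}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Simple Proof of the $\frac12$-APS Guarantee for Asymmetric Agents with Binary XOS Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents who have arbitrary entitlements and XOS valuations with binary marginals. \citet{CLLZ} proved that, given value oracles, one can compute in polynomial time an allocation in which every agent receives at least half of her AnyPrice share (APS). Their algorithm guesses the shares, sorts the agents by the guesses, and starts over whenever a guess turns out to be too high. We give a simpler proof of the same theorem, with no guessing, sorting or restarting. In round $t=1,\dots,m$, each agent in turn may exchange her bundle for a better one of at most $b_it$ goods not held by the others, where $b_i$ is her entitlement. Her guarantee follows by inspecting at most one of her turns. The procedure takes $O(m(m+n))$ time, compared with the earlier bound of $O(mn(m+\log n))$.
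\end{abstract}

\section{Introduction}

This paper concerns share-based fairness for indivisible goods. When agents have equal entitlements, the standard benchmark is the maximin share (MMS) of \citet{Budish}. When they are asymmetric, that is, their entitlements may differ, a natural benchmark is the AnyPrice share (APS) of \citet{BEF}: the value that an agent can buy at adversarial prices, using her entitlement as a budget. Neither share can always be given to everyone, so one asks what fraction of it can.

For XOS valuations with binary marginals (binary XOS valuations), the answer is known. \citet{KKM} obtained a $0.1222$-APS allocation for symmetric agents, and showed that no ratio above $\frac12$ can be guaranteed. \citet[Theorems 1 and 2]{CLLZ} closed the gap. Their main theorem states that, for arbitrary entitlements, a $\frac12$-APS allocation exists and can be computed in polynomial time with value oracles.

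Their proof, the only earlier one we know of, has two layers. The inner layer receives an estimate $s_i$ of each share, sorts the agents by $\lceil s_i/2\rceil/b_i$, where $b_i$ is the entitlement, and tries to give each agent value $\lceil s_i/2\rceil$ in that order. The outer layer starts from high estimates. Whenever an agent cannot be served, it lowers her estimate, discards the allocation and sorts again. The analysis must then show that no estimate ever falls below the true share. We show that the estimates, and the machinery that maintains them, are unnecessary.

\subsection{Our Contribution}

We prove the theorem of \citet{CLLZ} in full: binary XOS valuations, arbitrary entitlements, ratio exactly $\frac12$, and polynomial time with value oracles (Theorems~\ref{thm:exist} and~\ref{thm:time}). The proof uses only the definitions. Table~\ref{tab:compare} compares the two approaches. Their separate results on the weighted maximin share are not treated here.

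\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{CLLZ} & This paper\\
\hline
Estimates of the shares & one per agent & none\\
Order of the agents & sorted anew for each attempt & arbitrary\\
Restarts & after each failed attempt & none\\
Running time bound & $O(mn(m+\log n))$ & $O(m(m+n))$\\
\hline
\end{tabular}
\caption{Computing a $\frac12$-APS allocation for asymmetric agents with binary XOS valuations. Both time bounds charge unit cost for value queries and arithmetic operations.}
\label{tab:compare}
\end{table}

An agent who chooses only once has to be told how much to take, and this is what the estimates are for. We let her choose repeatedly, returning her old goods each time, under a quota $b_it$ that grows with the round number $t$. Suppose that she ends with value $x$, and consider the first round in which her quota reaches $x+1$. The goods available to her are then worth at most $x$, since otherwise she would have done better. The others hold fewer than $t$ goods, and if the whole price is spread over these, she can afford at most $x$ of them. So her APS is at most $2x$.

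Two ingredients come from earlier work, and we reprove both. Bounding the APS by pricing the goods of the other agents uniformly is due to \citet[Lemma 1]{CLLZ}. Trimming a bundle until its size equals its value is due to \citet{BV}. Our contribution is the exchange process, which supplies the set to be priced without any knowledge of the shares.

\subsection{Related Work}

For general XOS valuations and arbitrary entitlements, \citet{FG} proved that $\frac16$-APS allocations exist, and \citet{FR} raised the ratio to $\frac14$. For symmetric agents with valuations defined by hereditary set systems, \citet{LV} obtained $\frac{11}{30}$-MMS. \citet{Hummel} improved this to $\frac12$ for existence and to $\frac25$ in polynomial time with valuation oracles. Lowering guesses of the APS until an attempt succeeds was used earlier by \citet{CKKM} for submodular valuations.

Our process has several precedents. The quotas $\lfloor b_it\rfloor$ are those of Jefferson's apportionment method \citep{BY}, which \citet{CSS} studied as a picking sequence for weighted agents with additive valuations. For matroid-rank valuations, the General Yankee Swap of \citet{VZ} raises values one unit at a time along transfer paths. For binary XOS valuations, the Nash welfare algorithm of \citet{BV} repeatedly replaces a whole bundle by one of twice the value, possibly taking goods from other agents. We also replace whole bundles, but never take a good from its holder.

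\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$. An instance consists of agents $N=\{a_1,\dots,a_n\}$ and goods $M=\{g_1,\dots,g_m\}$. Agent $a_i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\varnothing)=0$, and an entitlement $b_i>0$, where $\sum_i b_i=1$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty bundles, with $A_i$ going to $a_i$.

\subsection{Fairness Notions}

A price vector $p$ gives the goods nonnegative prices that sum to $1$, and $p(B)$ denotes the total price of $B\subseteq M$.

\begin{definition}[AnyPrice Share and Maximin Share]
With $p$ ranging over price vectors and $(P_1,\dots,P_n)$ over partitions of $M$,
\[
\APS_i=\min_{p}\ \max_{B\subseteq M:\ p(B)\le b_i} v_i(B),
\qquad
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]} v_i(P_j).
\]
\end{definition}

We call an allocation $\alpha$-APS if $v_i(A_i)\ge\alpha\APS_i$ for all $i$. For equal entitlements, $\alpha$-MMS is defined in the same way.

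\subsection{Valuation Functions}

\begin{definition}[Binary XOS Function]
A valuation $v$ is XOS if it is the pointwise maximum of finitely many additive functions, that is, functions of the form $\ell(S)=\sum_{g\in S}\ell(g)$ with $\ell(g)\ge0$. It is binary XOS if, moreover, $v(S\cup\{g\})-v(S)\in\{0,1\}$ for all $S\subseteq M$ and $g\in M$.
\end{definition}

A binary XOS valuation is monotone and integer-valued, and adding $k$ goods raises it by at most $k$. In particular, $v(X)\le|X|$. A bundle $X$ is \emph{non-wasteful} if $v(X)=|X|$. Valuations are accessed by value queries, which return $v_i(S)$ for a given $i$ and $S$. As in \citet{CLLZ}, a query or an arithmetic operation takes unit time.

\section{APS with Binary XOS Valuations}

Section~\ref{sec:exist} presents the algorithm and proves its guarantee. Section~\ref{sec:time} counts the steps of the same algorithm.

\subsection{The Existence of $\frac12$-APS Allocations}
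\label{sec:exist}

The XOS property is needed only for the following known fact.

\begin{lemma}[\citealp{BV}]\label{lem:trim}
Let $v$ be binary XOS, let $R\subseteq M$, and let $q$ be an integer with $1\le q\le v(R)$. Then $R$ has a non-wasteful subset of size $q$, which can be found with $|R|$ value queries.
\end{lemma}

\begin{proof}
Scan $R$ once, deleting each good whose removal leaves value at least $q$. By monotonicity, the resulting nonempty set $X$ satisfies $v(X\setminus\{g\})<q\le v(X)$ for every $g\in X$. Since marginals are binary, $v(X)=q$ and $v(X\setminus\{g\})=q-1$. Take an additive $\ell\le v$ with $\ell(X)=v(X)$. Every $g\in X$ has $\ell(g)=q-\ell(X\setminus\{g\})\ge1$, so $|X|\le\ell(X)=v(X)\le|X|$.
\end{proof}

In Algorithm~\ref{alg:quota}, the set $R$ available to an agent consists of the unallocated goods and her own. Any goods that she drops become unallocated again.

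\begin{algorithm}[ht]
\caption{Round-Robin with Growing Quotas}\label{alg:quota}
\begin{algorithmic}[1]
\Require An instance with binary XOS valuations.
\Ensure A $\frac12$-APS allocation.
\State $A_i\gets\varnothing$ for all $i\in[n]$.
\For{$t\gets1,\dots,m$}
  \For{$i\gets1,\dots,n$}
    \State $R\gets M\setminus\bigcup_{j\ne i}A_j$ and $q\gets\min\{\lfloor b_it\rfloor,\ v_i(R)\}$.
    \If{$q>|A_i|$}
      \State Replace $A_i$ by a set $X\subseteq R$ with $v_i(X)=|X|=q$. \Comment{Lemma~\ref{lem:trim}}
    \EndIf
  \EndFor
\EndFor
\State Hand out the leftover goods arbitrarily and \textbf{return} $(A_1,\dots,A_n)$.
\end{algorithmic}
\end{algorithm}

By construction, during the $m$ rounds the bundles are disjoint and non-wasteful, and their sizes never decrease. Throughout round $t$, each agent $a_j$ holds at most $b_jt$ goods.

\begin{theorem}\label{thm:exist}
For binary XOS valuations and arbitrary entitlements, Algorithm~\ref{alg:quota} returns a $\frac12$-APS allocation.
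\end{theorem}

\begin{proof}
Fix an agent $a_i$, and let $x=|A_i|=v_i(A_i)$ at the end of round $m$. We first find a set $S\subseteq M$ with
\begin{equation}\label{eq:witness}
b_i|S|<x+1\qquad\text{and}\qquad v_i(M\setminus S)\le x.
\end{equation}
If $b_im<x+1$, take $S=M$. Otherwise, let $t\in[m]$ be the round with $b_i(t-1)<x+1\le b_it$, and let $S$ be the set of goods held by the other agents at $a_i$'s turn in that round. Then $|S|\le\sum_{j\ne i}b_jt<t$, so $|S|\le t-1$, which gives the first inequality. If the second failed, this turn would have $q\ge x+1$, and $a_i$ would end round $m$ with more than $x$ goods.

Now spread the total price $1$ evenly over $S$ (if $S=\varnothing$, use any price vector). A bundle $B$ of price at most $b_i$ has $|B\cap S|\le b_i|S|<x+1$. By binary marginals and \eqref{eq:witness},
\[
v_i(B)\le|B\cap S|+v_i(M\setminus S)\le 2x.
\]
Thus $\APS_i\le2x$, and the leftover goods cannot lower $a_i$'s value.
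\end{proof}

The ratio is known to be optimal \citep{GHSSY,KKM}, and we recall a standard example. Arrange four goods in a $2\times2$ grid and let $b_1=b_2=\frac12$. Let $v_1(S)$ be the largest number of goods of $S$ in one row, and $v_2(S)$ the largest number in one column. At any prices, some row and some column cost at most $\frac12$, so both shares equal $2$. Every row meets every column, so in every allocation some agent has value at most $1$.

\subsection{A Polynomial Running Time}
\label{sec:time}

\begin{theorem}\label{thm:time}
For binary XOS valuations and arbitrary entitlements, Algorithm~\ref{alg:quota} computes a $\frac12$-APS allocation with at most $m(m+n)$ value queries, in $O(m(m+n))$ time.
\end{theorem}

\begin{proof}
The guarantee is Theorem~\ref{thm:exist}. Each of the $mn$ turns uses one query to compute $q$. Each replacement increases $\sum_i|A_i|$, so there are at most $m$ replacements, and the scan in Lemma~\ref{lem:trim} performs each with at most $m$ queries and in $O(m)$ time. To form $R$, add $A_i$ to the set of unallocated goods at the start of the turn, and remove the current $A_i$ at its end. This costs $O(m+n)$ per round.
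\end{proof}

We also recover Corollary 1 of \citet{CLLZ}.

\begin{corollary}
For binary XOS valuations and equal entitlements, Algorithm~\ref{alg:quota} computes a $\frac12$-MMS allocation in $O(m(m+n))$ time.
\end{corollary}

\begin{proof}
At any prices, one of the $n$ bundles of a partition attaining $\MMS_i$ costs at most $\frac1n$. Hence $\APS_i\ge\MMS_i$, as observed by \citet{BEF}, and Theorem~\ref{thm:time} applies.
\end{proof}

\section{Concluding Remarks}

For binary XOS valuations, the optimal APS guarantee is reached by letting agents exchange their bundles under quotas that grow in proportion to their entitlements. The shares play no role in the algorithm and enter only at the end of its analysis. The argument relies on one number, the size of a non-wasteful bundle, measuring both what its owner gains and how much the others can lose. For general XOS valuations these quantities differ, and it would be interesting to find a useful notion of quota in that setting.

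\end{document}
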